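# SQMS: Split Quick Mean Shift and the Optimal Dependence of Grid Mean Shift on Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

MeanShift++ and Quick Mean Shift spend $3^d$ hash-table look-ups on every occupied grid cell, which is why they are applied only in low dimension or after dimensionality reduction. We ask how much of this cost is necessary. We consider all schemes in which cells write nonnegative multiples of their statistics to a table and then read nonnegative combinations of its entries. For these, the optimal base is exactly $5/3$. With $(5/3+o(1))^d$ accesses per cell, an iteration can be reproduced to any fixed accuracy on all datasets at once. With fewer than $(5/3)^d$, some point is misplaced by more than half a cell. For a stencil of any odd width $\ell\ge3$, the optimal base is the Lebesgue constant of trigonometric interpolation at $\ell$ equispaced nodes, which is $\frac2\pi\ln\ell+O(1)$. For width three, we also give an error-free scheme with base $1+1/\sqrt2$, and we show that no subtraction-free circuit, even one tailored to the data, has base below $\sqrt{5/2}$.

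## Introduction

Mean shift (Cheng 1995) clusters data by repeatedly replacing each point with a local average. MeanShift++ (MS++) (Jang and Jiang 2021) takes this average over the $3^d$ grid cells surrounding the point. Later variants remove repeated work within a cell. They include $\alpha$-MS++ (Park 2021), which also uses wider stencils on finer grids, GridShift (Kumar et al. 2022), and Quick Mean Shift (QMS) (Kumar, Das, and Mallipeddi 2023). All of them still enumerate the stencil. Kumar, Das, and Mallipeddi identify this factor $3^d$ as the obstacle to high-dimensional use, and avoid it by first embedding the data in the plane with UMAP. This leaves open whether the factor belongs to the iteration or only to its implementation.

Standard tools give partial savings. Splitting the coordinates into halves reduces $\ell^d$ to $\ell^{\lceil d/2\rceil}$ for a stencil of width $\ell$, a folklore device (see Dürr et al. 2025, Lemma 2.2). Range trees give $(O(\log\ell))^d$. The classical subtraction-free lower bounds for range queries (Fredman 1981) treat $d$ as fixed and do not identify the base.

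The closest work concerns depth-two circuits for Kronecker powers. Random rectangle covers of the disjointness matrix give fast algorithms for Orthogonal Vectors (Nederlof and Węgrzycki 2021; Dürr et al. 2025), and Alman and Li (2025) show that the resulting base is optimal among covers of that matrix. Ye (2026) studies fractional covers of Kronecker powers and their random rounding. We take the sampling strategy from this literature. Our main new ingredient is an explicit optimal nonnegative decomposition of the stencil for every width, together with a matching certificate. To our knowledge, the optimal base was not known for any width $\ell\ge3$.

**Illustrative Example** The one-dimensional MS++ stencil can be written as
$$(1,1,1)=\tfrac13\,(1)*(2,1,2)+\tfrac13\,(1,1)*(1,1),$$
where $*$ is convolution. In each term, the first factor says where a cell writes and the second says where a cell reads. Charge each term the product of the Euclidean norms of its factors. The total is $\frac13\cdot3+\frac13\cdot2=\frac53$, whereas $(1)*(1,1,1)$ is charged $\sqrt3$. We will see that this charge becomes the base of the cost in $d$ dimensions, and that $5/3$ cannot be improved. Table 1 gives the values for wider stencils.

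| Stencil width | 3 | 5 | 7 | 9 | $\ell\to\infty$ |
|---|---|---|---|---|---|
| Enumeration | 3 | 5 | 7 | 9 | $\ell$ |
| Halving | 1.732 | 2.236 | 2.646 | 3 | $\sqrt\ell$ |
| SQMS and lower bound | **5/3** | **1.989** | **2.202** | **2.362** | $\frac2\pi\ln\ell+O(1)$ |

Table 1: *Base of the exponential cost per occupied cell.*

Our contributions are the following.

- We prove that every faithful hashing scheme has cost at least $\Lambda_\ell^d$, where $\Lambda_\ell$ is the constant in Eqn. (3) (Theorem 2).
- We decompose the stencil with total charge exactly $\Lambda_\ell$. This yields Split Quick Mean Shift (SQMS), which attains that base (Theorem 5).
- For $\ell=3$, we compute the MS++ update without error, with base $1+1/\sqrt2<1.708$ (Theorem 6).
- For $\ell=3$, we prove a lower bound with base $\sqrt{5/2}>1.581$ for subtraction-free circuits of any depth (Theorem 7).

## Background and Notations

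### MeanShift++ and QMS

A point $x\in\mathbb R^d$ lies in the cell $\lfloor x/h\rfloor\in\mathbb Z^d$. Let $\mathcal C(a)$ and $\mathcal S(a)$ be the number and the sum of the current points in cell $a$, and let $m$ be the number of occupied cells. Write $[n]=\{1,\dots,n\}$.

Fix $\ell\ge2$ and put $r=\lfloor(\ell-1)/2\rfloor$. We write $a\sim b$ if $b-a\in\{-r,\dots,\ell-1-r\}^d$. One iteration moves the points of each occupied cell $b$ to
$$z(b)=\frac{\sum_{a\sim b}\mathcal S(a)}{\sum_{a\sim b}\mathcal C(a)}.\tag{1}$$
MS++ and QMS use $\ell=3$. QMS also has a boundary correction. It has no effect unless some point lies exactly on a grid hyperplane, and we do not consider it. Arithmetic and table operations have unit cost.

### Hashing Schemes

**Definition 1.** A *scheme* consists of a set of keys $\tau$ and coefficients $u_\tau(a),v_\tau(b)\ge0$. Each occupied cell $a$ adds $u_\tau(a)(\mathcal C(a),\mathcal S(a))$ to table entry $\tau$. Each occupied cell $b$ then sums the entries with coefficients $v_\tau(b)$ and returns
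$$\tilde z(b)=\frac{\sum_aG(a,b)\mathcal S(a)}{\sum_aG(a,b)\mathcal C(a)},\qquad G(a,b)=\sum_\tau u_\tau(a)v_\tau(b).\tag{2}$$
Let $W=\sup_a|\{\tau:u_\tau(a)>0\}|$ and $R=\sup_b|\{\tau:v_\tau(b)>0\}|$. The *cost* is $\max\{W,R\}$. The scheme is *faithful* if $G(a,b)>0$ exactly when $a\sim b$. It is *$\varepsilon$-accurate* if it is faithful and $|G(a,b)-1|\le\varepsilon$ whenever $a\sim b$. It is *exact* if it is $0$-accurate.

QMS is an exact scheme with $W=1$ and $R=3^d$. Schemes on disjoint sets of coordinates have a *product*, whose keys are tuples of keys. Its $G$, $W$ and $R$ are the products of those of the factors.

The next statement relates these definitions to the error in the shifted points. All proofs are in the supplementary section at the end.

**Proposition 1.** *An $\varepsilon$-accurate scheme with $\varepsilon\le1/2$ satisfies $\|\tilde z(b)-z(b)\|_\infty\le2\varepsilon\ell h$ for every dataset and every occupied $b$. Conversely, if $\tilde z(b)$ is always defined and $\|\tilde z(b)-z(b)\|_\infty\le h/2$, then the scheme is faithful.*

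## Theoretical Analysis

From here through Theorem 5, we add $(r,\dots,r)$ to the label of each reading cell. Thus $a\sim b$ means $b-a\in\{0,\dots,\ell-1\}^d$. Put $s(x)=\sin(\pi x/\ell)$ and
$$\omega_k=\frac1{\ell\,s(k+\frac12)},\qquad\Lambda_\ell=\sum_{k=0}^{\ell-1}\omega_k.\tag{3}$$
For odd $\ell$, this is the Lebesgue constant of trigonometric interpolation at $\ell$ equispaced nodes (Ehlich and Zeller 1966). We have $\Lambda_3=5/3$, $\Lambda_5=(1+4\sqrt5)/5$ and $\Lambda_\ell=\frac2\pi\ln\ell+O(1)$.

Give each pair $a\sim b$ the weight $\omega(a,b)=\prod_{t=1}^d\omega_{b_t-a_t}$. Call $A\times B$ a *rectangle* if $a\sim b$ for all $a\in A$ and $b\in B$.

**Lemma 1.** *Every rectangle $A\times B$ has total weight at most $\sqrt{|A||B|}$.*

The reason is that the $\omega_k$ are, up to sign, entries of a unitary matrix. The same cosecant sum occurs in the work of Mathias (1993) on triangular truncation. In a faithful scheme, the writers and readers of one key form a rectangle, and this gives the lower bound.

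**Theorem 2.** *Every faithful scheme has $WR\ge\Lambda_\ell^{2d}$, and hence cost at least $\Lambda_\ell^d$.*

## Splitting the Stencil

To match Theorem 2, we need a nonnegative decomposition of the stencil. Factorizations of sliding windows by Fourier square roots (Henzinger and Upadhyay 2024) do not serve. They rely on cancellation, so sampling their terms gives weight to cells outside the stencil.

For $0\le n\le\ell-1$ and $p\in[\ell]$, define
$$\beta_n=\prod_{j=1}^n\frac{s(j-\frac12)}{s(j)},\qquad\phi_p(i)=\beta_i\beta_{p-1-i}\quad(0\le i\le p-1).\tag{4}$$
Set $\phi_p(i)=0$ for other integers $i$, and write $\bar p=\ell+1-p$. The $\beta_n$ are positive. As $\ell\to\infty$ they tend to $4^{-n}\binom{2n}n$, the coefficients in the square-root factorization of prefix sums (Fichtenberger, Henzinger, and Upadhyay 2023).

**Lemma 3.** *For every integer $k$,*
$$\sum_{p=1}^{\ell}s(p-\tfrac12)\,(\phi_p*\phi_{\bar p})(k)=\mathbb 1(0\le k\le\ell-1).\tag{5}$$

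The charge of the $p$-th term is $\lambda_p=s(p-\frac12)\|\phi_p\|_2\|\phi_{\bar p}\|_2$. Note that $\lambda_p=\lambda_{\bar p}$.

**Lemma 4.** $\sum_{p=1}^\ell\lambda_p=\Lambda_\ell$.

## Proposed Algorithm

Let $\psi_p=\phi_p/\|\phi_p\|_2$. For $\mathbf p\in[\ell]^d$ and $c\in\mathbb Z^d$, put
$$\lambda_{\mathbf p}=\prod_t\lambda_{p_t},\quad X_{\mathbf p,c}(a)=\prod_t\psi_{p_t}(c_t-a_t),\quad Y_{\mathbf p,c}(b)=\prod_t\psi_{\bar p_t}(b_t-c_t).$$
We drop the subscripts of $X$ and $Y$ when they are clear. Lemmas 3 and 4 give
$$\sum_{\mathbf p,c}\lambda_{\mathbf p}X(a)Y(b)=\mathbb 1(a\sim b),\tag{6}$$
$$\sum_{\mathbf p,c}\lambda_{\mathbf p}X(a)^2=\sum_{\mathbf p,c}\lambda_{\mathbf p}Y(b)^2=\Lambda_\ell^d.\tag{7}$$

SQMS samples those terms of (6) in which $X$ and $Y$ have comparable size. Eqn. (7) then bounds the number of sampled terms that involve any one cell.

The *level* of $x\in(0,1]$ is $\lfloor\log_2(1/x)\rfloor$. Choose an integer $\Gamma\ge1$, depending only on $\ell$, such that all nonzero values of the $\psi_p$ are at least $2^{-\Gamma}$. Set
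$$D=\left\lceil\Gamma\sqrt{2d\ln(4/\varepsilon)}\right\rceil,\qquad\kappa=12\varepsilon^{-2}\ln(8\ell^{2d}),\qquad L=\kappa\,2^{D+3}\Lambda_\ell^d.$$

**Algorithm 1: Split Quick Mean Shift**

**Require:** $d$, $\ell$, $h$, accuracy $\varepsilon$, and a dataset.

- **Step 1:** Form the candidate keys $\tau=(\mathbf p,c,\alpha,\alpha')$ with $\alpha,\alpha'\in\{0,\dots,\Gamma d\}$ and $|\alpha-\alpha'|\le D$.
- **Step 2:** Keep $\tau$ with probability $\rho_\tau=\min\{1,\kappa\lambda_{\mathbf p}2^{-\alpha-\alpha'}\}$. Use one independent coin for each class $(\mathbf p,c\bmod\ell,\alpha,\alpha')$.
- **Step 3:** For each kept key, set $u_\tau(a)=X(a)$ if $X(a)$ has level $\alpha$. Set $v_\tau(b)=\lambda_{\mathbf p}Y(b)/\rho_\tau$ if $Y(b)$ has level $\alpha'$. All other coefficients are zero.
- **Step 4:** Tabulate the keys of one cell in each residue class modulo $\ell$. Return to Step 2 unless the scheme is $\varepsilon$-accurate with cost at most $2L$.
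- **Step 5:** Iterate as in QMS, using Eqn. (2) in place of Eqn. (1).

Steps 1–4 do not look at the data. The same scheme therefore serves all datasets and all iterations.

**Theorem 5.** *Fix $\ell\ge2$ and let $0<\varepsilon\le1/2$.*

1. *The test in Step 4 is passed with probability at least $1/2$. Hence there is an $\varepsilon$-accurate scheme of cost at most*
$$\Lambda_\ell^d\,\varepsilon^{-2}\,2^{O(\sqrt{d\log(1/\varepsilon)})}.$$
2. *If $\log(1/\varepsilon)=o(d)$, an $\varepsilon$-accurate scheme can be constructed in expected time $\Lambda_\ell^d2^{o(d)}$. Given $\mathcal C$ and $\mathcal S$, it performs an iteration in time $m\Lambda_\ell^d2^{o(d)}$.*

Theorems 2 and 5 answer our question. The optimal base is $\Lambda_\ell$, whether we require only faithfulness or any accuracy $\varepsilon=2^{-o(d)}$.

## Performance and Analysis

We now take $\ell=3$ with the original labels, so that $a\sim b$ means $\|a-b\|_\infty\le1$.

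### Comparison with Exact Schemes

The guarantee of Proposition 1 concerns a single iteration. A small error can move a point across a cell boundary and change the final clusters. Identical iterates can be obtained with a slightly larger base, which is still below $\sqrt3$.

**Theorem 6.** *For $\ell=3$, there is an exact scheme with coefficients in $\{0,1\}$ and cost $O(d^7(1+1/\sqrt2)^d)$. It can be constructed in expected time $2^dd^{O(1)}$, after which an iteration takes time $m(1+1/\sqrt2)^dd^{O(1)}$.*

The proof balances reads against writes by a stopping rule, in the spirit of Alman, Guan, and Padaki (2023). It also assigns each set to a unique superset, a device that appears for disjointness in arXiv:2612.21252.

### Comparison with Multi-pass Algorithms

An algorithm might use many passes and adapt to the occupied set $\mathcal A$. For example, if $\mathcal A$ is a full box, filtering along one coordinate at a time takes only $O(d)$ additions per cell.

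To cover such methods, define a *positive circuit* for $\mathcal A$ as follows. It has one input for each $a\in\mathcal A$. Each gate forms a combination, with positive coefficients, of at most two earlier nodes. Each $b\in\mathcal A$ has an output node that depends on exactly the inputs $a\sim b$.

**Theorem 7.** *For $\ell=3$ and all sufficiently large $d$, there is a nonempty set of $m$ cells for which every positive circuit has at least $m(5/2)^{d/2}/d^3$ gates.*

The proof follows the classical method of excluding dense rectangles (see Jukna and Sergeev 2013).

## Conclusion

For hashing schemes, the unavoidable cost of a grid mean shift iteration is $\Lambda_\ell^d$ per cell, up to subexponential factors. This replaces $3^d$ by $(5/3)^d$ for MS++ and QMS, and $5^d$ by less than $2^d$ for the next odd width.

The results are asymptotic. Our lower-order factors are large, and halving is the sensible choice in small dimensions. Two gaps remain for width three. The optimal base for exact schemes lies in $[5/3,\,1+1/\sqrt2]$, and that for positive circuits lies in $[\sqrt{5/2},\,5/3]$. Our lower bounds do not cover algorithms that subtract.

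## References

Alman, J.; Guan, Y.; and Padaki, A. 2023. Smaller low-depth circuits for Kronecker powers. In *SODA*.

Alman, J.; and Li, B. 2025. Kronecker powers, orthogonal vectors, and the asymptotic spectrum. arXiv:2509.14489.

Cheng, Y. 1995. Mean shift, mode seeking, and clustering. *IEEE TPAMI*, 17(8): 790–799.

*Deterministic algorithms for orthogonal vectors via a tradeoff between gate count and degree.* 2026. arXiv:2612.21252.

Dürr, A.; Kipouridis, E.; Lampis, M.; and Węgrzycki, K. 2025. Faster algorithms for k-Orthogonal Vectors in low dimension. arXiv:2507.11098.

Ehlich, H.; and Zeller, K. 1966. Auswertung der Normen von Interpolationsoperatoren. *Math. Ann.*, 164: 105–112.

Fichtenberger, H.; Henzinger, M.; and Upadhyay, J. 2023. Constant matters: Fine-grained error bound on differentially private continual observation. In *ICML*.

Fredman, M. L. 1981. A lower bound on the complexity of orthogonal range queries. *J. ACM*, 28(4): 696–705.

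Gasper, G.; and Rahman, M. 2004. *Basic Hypergeometric Series*. 2nd ed. Cambridge University Press.

Henzinger, M.; and Upadhyay, J. 2024. Improved differentially private continual observation using group algebra. arXiv:2412.02840.

Jang, J.; and Jiang, H. 2021. MeanShift++: Extremely fast mode-seeking with applications to segmentation and object tracking. In *CVPR*, 4102–4113.

Jukna, S.; and Sergeev, I. 2013. Complexity of linear Boolean operators. *Found. Trends Theor. Comput. Sci.*, 9(1): 1–123.

Kumar, A.; Ajani, O. S.; Das, S.; and Mallipeddi, R. 2022. GridShift: A faster mode-seeking algorithm for image segmentation and object tracking. In *CVPR*, 8131–8139.

Kumar, A.; Das, S.; and Mallipeddi, R. 2023. UEQMS: UMAP embedded quick mean shift algorithm for high dimensional clustering. In *AAAI*.

Mathias, R. 1993. The Hadamard operator norm of a circulant and applications. *SIAM J. Matrix Anal. Appl.*, 14(4): 1152–1167.

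Nederlof, J.; and Węgrzycki, K. 2021. Improving Schroeppel and Shamir's algorithm for subset sum via orthogonal vectors. In *STOC*.

Park, H. 2021. α-MeanShift++: Improving MeanShift++ for image segmentation. *IEEE Access*, 9: 131430–131439.

Ye, L. 2026. New perspectives on depth-2 linear circuits. arXiv:2612.05835.

## Supplementary Material: Proofs

### Proof of Proposition 1

Let $x_i$ range over the points in cells $a\sim b$, and let $G_i$ be their weights in (2). Since $\sum_i(x_i-z(b))=0$,
$$\tilde z(b)-z(b)=\frac{\sum_i(G_i-1)(x_i-z(b))}{\sum_iG_i}.$$
We have $\|x_i-z(b)\|_\infty\le\ell h$ and $G_i\ge1/2$, which proves the first claim.

For the converse, a dataset with a single point in $b$ shows that $G(b,b)>0$. For $a\ne b$, put one point at the centre of $b$ and $M$ points at the centre of $a$, and let $M\to\infty$. Then $z(b)$ tends to the centre of $a$ if $a\sim b$, and otherwise equals the centre of $b$. The same holds for $\tilde z(b)$, with $G(a,b)>0$ in place of $a\sim b$. The centres are at least $h$ apart, so the two conditions agree. ∎

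### Proof of Lemma 1

Let $\mathcal T$ be the span of the $\ell$ functions $e^{\mathrm i\pi nx/\ell}$ with $n\in\{1-\ell,3-\ell,\dots,\ell-1\}$. On any set $\{\theta,\theta+1,\dots,\theta+\ell-1\}$ with $\theta$ real, they are orthogonal with squared norm $\ell$. Hence the map
$$O:(f(a))_{a=0}^{\ell-1}\longmapsto(f(b+\tfrac12))_{b=0}^{\ell-1},\qquad f\in\mathcal T,$$
is unitary. Its entries are
$$O(b,a)=\frac1\ell\sum_ne^{\mathrm i\pi n(b-a+1/2)/\ell}=\frac{(-1)^{b-a}}{\ell\,s(b-a+\frac12)}.\tag{8}$$

Let $A\times B$ be a nonempty rectangle, and let $A_t,B_t$ be the projections of $A,B$ on coordinate $t$. Translate both so that $\min A_t=0$. Since $B_t-A_t\subseteq\{0,\dots,\ell-1\}$, both sets now lie in $\{0,\dots,\ell-1\}$. By (8), the matrix $(\omega_{b-a})_{b\in B_t,a\in A_t}$ is a submatrix of $O$, up to the signs of its rows and columns. Its operator norm is therefore at most one.

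The matrix $(\omega(a,b))_{b\in B,a\in A}$ is a submatrix of the Kronecker product of these $d$ matrices, so it also has norm at most one. Testing it against all-ones vectors proves the lemma. ∎

### Proof of Theorem 2

We may assume that $W$ and $R$ are finite. Let
$$A_\tau=\{a\in[N]^d:u_\tau(a)>0\},\qquad B_\tau=\{b\in[N+\ell-1]^d:v_\tau(b)>0\}.$$
By faithfulness and nonnegativity, the sets $A_\tau\times B_\tau$ are rectangles, and they cover all pairs $a\sim b$ with $a\in[N]^d$. These pairs have total weight $N^d\Lambda_\ell^d$. Lemma 1 and the Cauchy–Schwarz inequality give
$$N^d\Lambda_\ell^d\le\sum_\tau\sqrt{|A_\tau||B_\tau|}\le\sqrt{N^dW\,(N+\ell-1)^dR}.$$
Let $N\to\infty$. ∎

### Proof of Lemma 3

Put $\zeta=e^{\mathrm i\pi/(2\ell)}$ and $V_k=\sum_{i+j=k}\beta_i\beta_j\zeta^{j-i}$, where $i,j\ge0$. We first show that $V_k=1$ for $0\le k\le\ell-1$. This is an instance of the $q$-Vandermonde identity (Gasper and Rahman 2004), and we include a direct proof.

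We use the identities
$$s(x+y)=s(x)\zeta^{-2y}+s(y)\zeta^{2x}\quad(x,y\in\tfrac12\mathbb Z),\qquad s(n+1)\beta_{n+1}=s(n+\tfrac12)\beta_n.$$
For $1\le k\le\ell-1$, they give
$$\begin{aligned}s(k)V_k&=\sum_{i+j=k}\beta_i\beta_j\zeta^{j-i}\left[s(i)\zeta^{-2j}+s(j)\zeta^{2i}\right]\\&=\sum_{i+j=k-1}\beta_i\beta_j\zeta^{j-i}\left[s(i+\tfrac12)\zeta^{-2j-1}+s(j+\tfrac12)\zeta^{2i+1}\right]=s(k)V_{k-1}.\end{aligned}$$
Since $s(k)\neq0$ and $V_0=1$, the claim follows.

For $0\le k\le\ell-1$, we thus have
$$1=V_kV_{\ell-1-k}=\sum_{i+j=k}\ \sum_{i'+j'=\ell-1-k}\beta_i\beta_{i'}\beta_j\beta_{j'}\,\zeta^{(j+j')-(i+i')}.$$
Group the terms by $p=i+i'+1$, so that $j+j'+1=\bar p$. The right side becomes $\sum_p\zeta^{\bar p-p}(\phi_p*\phi_{\bar p})(k)$. Taking real parts gives (5), because
$$\operatorname{Re}\zeta^{\bar p-p}=\cos\frac{\pi(\ell+1-2p)}{2\ell}=s(p-\tfrac12).$$
For all other $k$, every convolution in (5) vanishes. ∎

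### Proof of Lemma 4

Multiply (5) by $\omega_k$ and sum over $0\le k\le\ell-1$. This reduces the lemma to showing, for each $p$, that
$$\sum_{i=0}^{p-1}\sum_{j=0}^{\bar p-1}\omega_{i+j}\phi_p(i)\phi_{\bar p}(j)=\|\phi_p\|_2\|\phi_{\bar p}\|_2.\tag{9}$$
Take $A=\{0,\dots,p-1\}$ and $B=\{p-1,\dots,\ell-1\}$. Write $i=p-1-a$ and $j=b-p+1$, so that $i+j=b-a$. The norm bound in the proof of Lemma 1 gives "$\le$" in (9).

For the reverse inequality, consider
$$f(x)=\prod_{n=1}^{p-1}s(x-n+\tfrac12)\prod_{n=p}^{\ell-1}s(x-n).$$
It is a product of $\ell-1$ translates of $s$, so it belongs to $\mathcal T$. For $a,b\in\{0,\dots,\ell-1\}$, we have $f(a)=0$ unless $a\in A$, and $f(b+\frac12)=0$ unless $b\in B$.

Let $\Pi=\prod_{n=1}^{\ell-1}s(n)$. Since $|s|$ has period $\ell$, the product of $|s(a-n)|$ over $n\in\{0,\dots,\ell-1\}\setminus\{a\}$ equals $\Pi$ for each $a\in\{0,\dots,\ell-1\}$. Hence, for $a\in A$ and $b\in B$,
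$$|f(a)|=\Pi\,\frac{\prod_{n=1}^{p-1}|s(a-n+\frac12)|}{\prod_{n\in A\setminus\{a\}}|s(a-n)|}=\Pi\,\beta_a\beta_{p-1-a}=\Pi\,\phi_p(i),$$
$$|f(b+\tfrac12)|=\Pi\,\frac{\prod_{n=p}^{\ell-1}|s(b-n+\frac12)|}{\prod_{n\in B\setminus\{b\}}|s(b-n)|}=\Pi\,\beta_{b-p+1}\beta_{\ell-1-b}=\Pi\,\phi_{\bar p}(j).$$
Unitarity of $O$ now gives $\|\phi_p\|_2=\|\phi_{\bar p}\|_2$. The triangle inequality, applied to $f(b+\frac12)=\sum_aO(b,a)f(a)$, gives
$$\phi_{\bar p}(j)\le\sum_i\omega_{i+j}\phi_p(i).$$
Multiplying by $\phi_{\bar p}(j)$ and summing over $j$ proves "$\ge$" in (9). ∎

### Proof of Theorem 5

All terms of (6) are nonnegative. So if $a\not\sim b$, every term vanishes and $G(a,b)=0$ for every outcome of the coins. For a fixed writer or reader, the relevant $c$ lie in a translate of $\{0,\dots,\ell-1\}^d$. Its candidate keys therefore use distinct, independent coins.

*Bias.* Fix $a\sim b$. By (6), the numbers $\lambda_{\mathbf p}X(a)Y(b)$ form a probability distribution on the pairs $(\mathbf p,c)$. Under it, the triples $(p_t,i_t,j_t)=(p_t,c_t-a_t,b_t-c_t)$ are independent. The law of each triple is invariant under $(p,i,j)\mapsto(\bar p,j,i)$, because $\lambda_p=\lambda_{\bar p}$. Thus
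$$\log_2\frac{X(a)}{Y(b)}=\sum_{t=1}^d\log_2\frac{\psi_{p_t}(i_t)}{\psi_{\bar p_t}(j_t)}$$
is a sum of independent symmetric variables in $[-\Gamma,\Gamma]$. By Hoeffding's inequality, its absolute value exceeds $D$ with probability at most $2e^{-D^2/(2d\Gamma^2)}\le\varepsilon/2$. Otherwise the levels of $X(a)$ and $Y(b)$ differ by at most $D$.

The expectation of $G(a,b)$ over the coins is the total mass of the terms whose levels differ by at most $D$. It therefore lies in $[1-\varepsilon/2,1]$.

*Concentration.* Keys with $\rho_\tau=1$ contribute deterministically to $G(a,b)$. Any other key contributes either zero or
$$\frac{X(a)Y(b)}{\kappa\,2^{-\alpha-\alpha'}}\le\frac1\kappa.$$
The variance of $G(a,b)$ is thus at most $1/\kappa$. Bernstein's inequality gives
$$\Pr\big(|G(a,b)-\mathbb EG(a,b)|>\varepsilon/2\big)\le2e^{-\kappa\varepsilon^2/12}=\tfrac14\ell^{-2d}.$$
The scheme is invariant under translation by $\ell\mathbb Z^d$, and there are $\ell^{2d}$ pairs $a\sim b$ up to such translations. So it is $\varepsilon$-accurate with probability at least $3/4$.

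*Cost.* If $X(a)$ has level $\alpha$, then $2^{-\alpha}<2X(a)$, and so
$$\sum_{\alpha'\ge\alpha-D}2^{-\alpha-\alpha'}\le2^{D+1-2\alpha}\le2^{D+3}X(a)^2.$$
By (7), the expected number of keys written by $a$ is at most $L$. The same holds for the keys read by $b$. By Chernoff's bound, each count exceeds $2L$ with probability at most $e^{-L/3}\le e^{-\kappa}\le\frac18\ell^{-2d}$. There are $2\ell^d$ counts up to translation, so the cost exceeds $2L$ with probability at most $1/4$. This proves part 1.

*Running time.* One round of Steps 1–4 takes $\ell^{4d}d^{O(1)}$ operations, since there are $\ell^{2d}$ pairs to check and each has at most $\ell^{2d}$ terms. We reduce this by using a constant number of blocks, as in Dürr et al. (2025).

Let $g=\lceil4\ln\ell/\ln\Lambda_\ell\rceil$. For $d\ge g$, divide the coordinates into $g$ blocks of size at most $\lceil d/g\rceil$. Run Steps 1–4 on each block with accuracy $\varepsilon/(2g)$. The expected time is at most $\Lambda_\ell^dd^{O(1)}$.

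The product of the $g$ schemes is $\varepsilon$-accurate, because $(1\pm\varepsilon/(2g))^g\in[1-\varepsilon,1+\varepsilon]$. By part 1, its cost is $\Lambda_\ell^d2^{o(d)}$. The keys of a cell are obtained by translating the $g$ tabulated lists and enumerating their Cartesian product, with $O(d)$ operations per key. This proves part 2. ∎

### Proof of Theorem 6

Put $\gamma=1+1/\sqrt2$. Let $\sigma(x)=x+1$ for odd $x$ and $\sigma(x)=x-1$ for even $x$. Integers satisfy $|x-y|\le1$ if and only if $\lfloor x/2\rfloor=\lfloor y/2\rfloor$ or $y=\sigma(x)$, and the two cases exclude each other. The *crossing set* of a pair $a\sim b$ is $F=\{t:b_t=\sigma(a_t)\}$. It is symmetric in $a$ and $b$.

*A one-sided scheme.* Consider $n\le d$ coordinates and a family $\mathcal F$ of $f$-element subsets of them. Put $e=\min\{f,n-f\}$ and
$$P(n,f)=\binom nf\Big/\binom{f+e}f,\qquad Q(n,f)=\binom nf2^e.$$
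A random $(f+e)$-set contains a given $f$-set with probability $1/P$. So a list of $\lceil(n+1)P\rceil\le(n+2)P$ independent such sets contains a superset of every $f$-set, with probability at least $1-2^n\exp(-n-1)>1/2$. Fix such a list, remove repetitions, and let $U(F)$ be its first member containing $F$.

For a listed set $U$ and a cell $y$, let $\operatorname{key}(U,y)$ record $U$, the values $y_t$ for $t\in U$, and the values $\lfloor y_t/2\rfloor$ for $t\notin U$. The two sides of the scheme behave differently.

- A *passive* cell $y$ uses $\operatorname{key}(U,y)$ for every listed $U$. This gives at most $(n+2)P$ keys.
- An *active* cell $x$ uses the distinct keys $\operatorname{key}(U(F),y')$, where $F\in\mathcal F$ and $y'\sim x$ has crossing set $F$. There are $2^e$ such keys for each $F$, and hence at most $Q$ in total.

Suppose that $\operatorname{key}(U,y)=\operatorname{key}(U(F),y')$. Then $U=U(F)\supseteq F$, and $y\sim x$ with crossing set $F$. So a common key is determined by $x$ and $y$. Conversely, if $y\sim x$ has crossing set in $\mathcal F$, taking $y'=y$ gives a common key. Thus $x$ and $y$ share exactly one key when they are neighbours with crossing set in $\mathcal F$, and none otherwise.

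We claim that
$$P(n,f)\,Q(n,f)\le(n+1)\gamma^{2n}.\tag{10}$$
If $2f\le n$, then $e=f$ and $\binom{2f}f\ge4^f/(n+1)$. Hence $PQ\le(n+1)\big(\binom nf2^{-f/2}\big)^2$, and (10) follows from the binomial theorem. If $2f>n$, then $P=1$ and $Q\le2^{3n/2}\le\gamma^{2n}$.

*Balancing.* Let $J(n,f)=Q/P=\binom{f+e}f2^e$. Adding one coordinate, inside or outside the crossing set, raises each of $f$ and $e$ by zero or one. It therefore multiplies $J$ by a factor in $[1,2d^2]$. For $F\subseteq[d]$ and $0\le t\le d$, put
$$\chi_t(F)=\frac{J(t,|F\cap[t]|)}{J(d-t,|F\setminus[t]|)}.$$
Then $\chi_0\le1\le\chi_d$ and $\chi_t\le4d^4\chi_{t-1}$. Let $t(F)$ be the first $t$ with $\chi_t\ge1$. It follows that $1\le\chi_{t(F)}\le4d^4$.

Classify the sets $F$ by $t=t(F)$, $f_1=|F\cap[t]|$ and $f_2=|F\setminus[t]|$. There are at most $(d+1)^3$ classes. Given $f_1+f_2$, the numbers $\chi_0,\dots,\chi_t$ depend only on $F\cap[t]$. So each class is the product of some family of $f_1$-subsets of $[t]$ with the family of all $f_2$-subsets of $[d]\setminus[t]$.

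For each nonempty class, take the product of the two one-sided schemes. Let the writer be active on $[t]$ and the reader be active on $[d]\setminus[t]$. Denote their parameters by $P_1,Q_1,P_2,Q_2$. A cell then writes at most $(d+2)Q_1P_2$ keys and reads at most $(d+2)P_1Q_2$ keys. Since $Q_1P_2/(P_1Q_2)=\chi_t$, Eqn. (10) gives
$$P_1Q_2\le Q_1P_2=\sqrt{\chi_tP_1Q_1P_2Q_2}\le2d^2(d+1)\gamma^d.$$
Use disjoint sets of keys for different classes. Every pair $a\sim b$ then shares exactly one key, and other pairs share none. The cost is $O(d^7\gamma^d)$.

Finally, a list is checked, and $U(\cdot)$ is tabulated, by enumerating the $f$-subsets of its members. This enumeration has length at most $(n+2)\binom nf$. The classes are tabulated by enumerating all $F\subseteq[d]$. The expected total time is $2^dd^{O(1)}$, and afterwards each key is generated in time $d^{O(1)}$. ∎

### Proof of Theorem 7

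Choose $k$ with $\binom dk4^k\ge5^d/(d+1)$. Necessarily $k\ge1$. Call an ordered pair $a\sim b$ *special* if $a$ and $b$ differ in exactly $k$ coordinates. Every cell has $\Delta=\binom dk2^k$ special partners. Put
$$N=4d,\qquad Q=\binom dk2^d,\qquad\rho=(2Q)^{-1/2},\qquad K=\lceil d\log_2(48d)\rceil+4.$$

*Choice of cells.* A nonempty one-dimensional rectangle in $[N]\times[N]$ lies, for some $x\in[N]$, in $\{x\}\times\{x-1,x,x+1\}$, in its transpose, or in $\{x,x+1\}^2$. Each of these sets has at most two equal pairs and at most two unequal pairs. Hence every rectangle in $[N]^d\times[N]^d$ lies in one of $(3N)^d$ products, each containing at most $Q$ special pairs.

Form $\mathcal A$ by keeping each cell of $[N]^d$ independently with probability $\rho$. Call $\mathcal A$ *bad* if some rectangle in $\mathcal A\times\mathcal A$ contains $K$ special pairs on $2K$ distinct cells. Then
$$\Pr(\mathcal A\text{ is bad})\le(3N)^dQ^K\rho^{2K}=(12d)^d2^{-K}<4^{-d}/8.$$

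Let $m=|\mathcal A|$, let $E$ count the special pairs in $\mathcal A\times\mathcal A$, and put $Z=E-\Delta\rho m/4$. Since $(N-2)^d\ge N^d/2$, we have $\mathbb EZ\ge N^d\Delta\rho^2/4$. Also $Z\le N^d\Delta$ always. Therefore
$$\Pr(Z>0)\ge\rho^2/4\ge4^{-d}/8.$$
So we can fix a set $\mathcal A$ that is not bad and has $E>\Delta\rho m/4$. In particular, it is nonempty.

*Counting gates.* Consider a positive circuit for $\mathcal A$ with $T$ gates. The *support* of a node is the set of inputs on which it depends. Call a node *heavy for $b$* if it equals or leads to the output of $b$, and its support contains at least $2K$ special partners of $b$. Inputs are never heavy.

No gate is heavy for $K$ different cells $b_1,\dots,b_K$. Otherwise we could greedily choose distinct special partners $a_1,\dots,a_K$ in its support, avoiding all the $b_j$. There is no cancellation, so the support and $\{b_1,\dots,b_K\}$ form a rectangle. This would make $\mathcal A$ bad.

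Suppose that $b$ has $\Delta_b$ special partners in $\mathcal A$ and that $H_b$ gates are heavy for it. If $\Delta_b\ge2K$, the output of $b$ is heavy. A path from any special partner to this output then passes through a node that is not heavy for $b$ but directly feeds a gate that is. There are at most $2H_b$ such nodes, and each has fewer than $2K$ special partners of $b$ in its support. So $\Delta_b\le4KH_b$. In all cases, therefore, $H_b\ge\Delta_b/(4K)-1$.

Summing over $b$ gives $KT\ge E/(4K)-m$, and hence
$$T\ge m\left(\frac{\Delta\rho}{16K^2}-1\right),\qquad\Delta\rho=\left(\frac{\binom dk4^k}{2^{d+1}}\right)^{1/2}\ge\frac{(5/2)^{d/2}}{\sqrt{2(d+1)}}.$$
Since $K=O(d\log d)$, we obtain $T\ge m(5/2)^{d/2}/d^3$ for all sufficiently large $d$. ∎
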